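# CUBIC FORMS WITH MANY LOCAL MINIMA ON THE EUCLIDEAN UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre has bounded by $2^m$ the number of negative local minima, on the Euclidean unit sphere, of a cubic form in $m$ linear forms. We show that this bound cannot be lowered below a constant multiple of $2^{2m/3}$. For every $k\ge2$ we construct a cubic form in $m=3k+2$ variables with at least $4^k$ nondegenerate local minimizers on the sphere, whose values are negative and pairwise distinct. The base of this exponential is $4^{1/3}\approx1.587$. The best earlier base known to us, which comes from random forms, is about $1.013$. All these minimizers attract the tensor power method. We also give an explicit cubic form in $2k$ variables with exactly $3\cdot2^{k-1}$ global minimizers. Whether the base $2$ can be approached remains open.

## 1. Introduction

Minimizing a cubic form on the unit sphere is NP-hard [14], although two neighbouring problems have very simple landscapes. A quadratic polynomial has at most one non-global local minimizer on a sphere [13], and a cubic polynomial has at most one strict local minimizer on $\mathbb R^n$ [2]. This paper asks how many local minimizers a cubic form can have on a sphere.

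The question comes from Lasserre [11], who studies the problem

$$\min_{\mathbf x}\{f(\boldsymbol\ell\,\mathbf x):\mathbf x\in\mathbb S^{n-1}\},\tag{1.1}$$

where $\boldsymbol\ell\in\mathbb R^{m\times n}$ has rank $m$. For $m<n$ he reduces it to

$$\min_{\mathbf y}\{f(\mathbf L\,\mathbf y):\mathbf y\in\mathscr E_m\},\qquad\mathbf L:=(\boldsymbol\ell\boldsymbol\ell^T)^{1/2},\tag{1.2}$$

where $\mathscr E_m$ is the unit ball of $\mathbb R^m$. When $f$ is a form of odd degree $d$, he deduces from Bézout's theorem the bound $(d-1)^m$ on the number of negative local minima, hence $2^m$ for cubics [11, Corollary 3.4].

Let $\mu(m)$ denote the largest number of strict local minimizers with negative value that a cubic form can have on $\mathbb S^{m-1}$. Bézout's theorem does not distinguish minimizers from saddle points, so $\mu(m)$ could be much smaller than $2^m$. The closest earlier results are the following.

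- By Cartwright and Sturmfels [5], a generic cubic form has at most $2(2^m-1)$ critical points on $\mathbb S^{m-1}$. Kozhasov [10] proved that this bound, and its analogue in every degree, is attained. For odd $d$, each step of his induction on $m$ turns $N$ local minimizers into $\frac{d-1}2N+1$. This gives exponentially many when $d\ge5$, but only $m+1$ when $d=3$.
- Auffinger, Ben Arous and Černý [3, Theorem 2.5] proved that for a Gaussian cubic form the expected number of negative local minimizers is $\exp((\frac12\log2-\frac13+o(1))m)$. Hence $\mu(m)\ge1.013^m$ for large $m$. We know of no better asymptotic lower bound in the literature.
- At the other extreme, Lasserre [12] has recently exhibited open families of cubic forms with no spurious local minima.

**Contribution.** We treat the cubic case only.

• Our main result is that for $m\ge8$,

$$\mu(m)\ \ge\ 4^{\lfloor(m-2)/3\rfloor}\ >\ \tfrac17\,2^{2m/3}.\tag{1.3}$$

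So the exponent in the bound $2^m$ can be lowered by at most one third, whereas the random examples left room for a reduction by a factor of about $52$. A routine Morse-theoretic argument gives $\mu(m)\le2^{m-1}$. We do not close the remaining gap.

• The minimizers in (1.3) are nondegenerate and have distinct values. The lower bound therefore holds on an open set of forms, and whether one counts points or values. It carries over to (1.1) and (1.2) for every $\boldsymbol\ell$ of rank $m$.

• These minimizers are attracting fixed points of the tensor power method, that is, robust eigenvectors in the sense of [1]. For $k\ge2$ the construction also gives at least $4^k$ local minimizers for a quartically regularized cubic polynomial in $3k+1$ variables.

• For even $m\ge4$, an explicit cubic form has exactly $3\cdot2^{m/2-1}$ *global* minimizers on $\mathbb S^{m-1}$, all nondegenerate.

The idea behind (1.3) is to encode the iterates of the planar map $\Psi(\zeta)=\zeta^2-2\bar\zeta$, whose $k$-th iterate has $4^k$ zeros. The usual way to impose a quadratic equation $y=q(\mathbf x)$ is the penalty $(y-q)^2$, which has degree four. Its truncation $y^2-2yq$ is cubic and has the same minimizer in $y$; a similar device appears in [14]. However, it leaves the term $-q^2$, which disturbs the earlier variables. We cancel this term by recording $\rho=|\zeta|^2$ and $u=\zeta^3$ instead of $\zeta$. The map is still quadratic in these three real variables, and the relation $|u|^2=\rho^3$ turns both unwanted squares into cubics. Three new variables then multiply the number of minimizers by four.

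## 2. Main

### 2.1. Notation, definitions and preliminaries

We write $[k]=\{1,\dots,k\}$ and identify $\mathbb C$ with $\mathbb R^2$. Degrees always refer to real coordinates, and a *cubic polynomial* is one of degree at most three.

A *nondegenerate minimizer* of a smooth function on a manifold is a critical point with positive definite Hessian. It is a strict local minimizer, and the notion does not depend on coordinates. For a cubic form $f$ and $\mathbf y\in\mathbb S^{m-1}$, it means that

$$\nabla f(\mathbf y)=3f(\mathbf y)\,\mathbf y\quad\text{and}\quad\nabla^2f(\mathbf y)-3f(\mathbf y)\,\mathbf I\succ0\ \text{ on }\mathbf y^\perp.\tag{2.1}$$

By Euler's identity a critical point $\mathbf y$ is an eigenvector of $\nabla^2f(\mathbf y)$, so this matrix preserves the hyperplane $\mathbf y^\perp$.

A critical point with $f(\mathbf y)<0$ is a fixed point of the power map $-\nabla f/\|\nabla f\|$ of the form $-f$. The differential of this map at $\mathbf y$ is the restriction to $\mathbf y^\perp$ of

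$$\mathbf J(\mathbf y):=\nabla^2f(\mathbf y)/(3f(\mathbf y)).$$

We call $\mathbf y$ *attracting* if all eigenvalues of this restriction lie in $(-1,1)$.

We use the following standard fact repeatedly.

**(S)** *If $F_t\to F$ in $C^2$ on a neighbourhood of a nondegenerate minimizer $\xi$ of $F$, then eventually $F_t$ has a nondegenerate minimizer $\xi_t$, and $\xi_t\to\xi$.*

In particular, finitely many distinct minimizers of $F$ yield as many distinct minimizers of $F_t$.

### 2.2. Three limit arguments

The first lemma shows that penalties need not be exact squares. It suffices that each becomes a square once the earlier equations hold. The use of weights of different orders to discard unwanted terms is in the spirit of approximate algebraic computation [4].

**Lemma 2.1.** *Let $M$ be a manifold and $W$ an open ball centered at $0$ in $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_s}$. Let $\Phi_1,\dots,\Phi_{s+1}$ be smooth functions of $(\xi,\mathbf e)=(\xi,e_1,\dots,e_s)\in M\times W$ such that*

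$$\Phi_j=\|e_j\|^2+R_j\quad(j\in[s]),\qquad\Phi_{s+1}=G(\xi)+R_{s+1},$$

*where each $R_j$ depends only on $(\xi,e_1,\dots,e_{j-1})$ and vanishes when $\mathbf e=0$. Let $\xi_1,\dots,\xi_N$ be distinct nondegenerate minimizers of $G$. Then for all large $t$ the function*

$$\Phi_{s+1}+\sum_{j=1}^st^{3^{s-j}}\,\Phi_j\tag{2.2}$$

*has $N$ distinct nondegenerate minimizers, which tend to the points $(\xi_i,0)$ as $t\to\infty$.*

*Proof.* Let $t\ge1$, and put $w_j:=t^{3^{s-j}}$ for $j\in[s]$ and $w_{s+1}:=1$. Since $w_j\ge t$ for $j\le s$, and $w_i\ge w_j^3$ for $i<j\le s$,

$$w_j\,w_i^{-1/2}\le t^{-1/2},\qquad1\le i<j\le s+1.\tag{2.3}$$

By the assumption on $R_j$, we may write $R_j=\sum_{i<j}e_i\cdot S_{ij}$ with the smooth maps

$$S_{ij}(\xi,\mathbf e):=\int_0^1(\nabla_{e_i}R_j)(\xi,\tau\mathbf e)\,d\tau.$$

In the coordinates $b_i:=w_i^{1/2}e_i$, the function (2.2) equals

$$G(\xi)+\sum_{j=1}^s\|b_j\|^2+\sum_{1\le i<j\le s+1}w_jw_i^{-1/2}\;b_i\cdot S_{ij}\big(\xi,w_1^{-1/2}b_1,\dots,w_s^{-1/2}b_s\big).$$

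All $w_i$ are at least $1$, so the scalar products in the last sum are bounded in $C^2$ on a fixed neighbourhood of each point $(\xi,0)$, uniformly in $t$. By (2.3) that sum tends to $0$ in $C^2$ there. Now apply (S) to $G(\xi)+\sum_j\|b_j\|^2$. □

The next two lemmas allow us to work with non-homogeneous cubics on a parabolic cylinder.

**Lemma 2.2.** *Let $\Pi:=\{(\zeta,\mathbf w,\rho)\in\mathbb C\times\mathbb R^{n-3}\times\mathbb R:\rho=|\zeta|^2\}$. If a cubic polynomial on $\mathbb R^n$ has $N$ nondegenerate minimizers on $\Pi$, then some cubic polynomial on $\mathbb R^n$ has at least $N$ nondegenerate minimizers on $\mathbb S^{n-1}$.*

*Proof.* Let $P$ be the given polynomial. For $\delta>0$, the affine bijection

$$T_\delta(\zeta,\mathbf w,\rho):=(2\sqrt\delta\,\zeta,\ 2\delta\mathbf w,\ 2\delta\rho-1)$$

maps the ellipsoid $\{\rho=|\zeta|^2+\delta\|\mathbf w\|^2+\delta\rho^2\}$ onto $\mathbb S^{n-1}$. The lower half of this ellipsoid is the graph of

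$$\rho_\delta(\zeta,\mathbf w)=\frac{2\sigma}{1+\sqrt{1-4\delta\sigma}},\qquad\sigma:=|\zeta|^2+\delta\|\mathbf w\|^2<\frac1{4\delta}.$$

As $\delta\to0$, the function $P(\zeta,\mathbf w,\rho_\delta(\zeta,\mathbf w))$ tends to $P(\zeta,\mathbf w,|\zeta|^2)$ in $C^2$ on compact sets. By (S), the cubic $P\circ T_\delta^{-1}$ has the required property for small $\delta$. □

**Lemma 2.3.** *If a cubic polynomial $p$ on $\mathbb R^n$ has $N$ nondegenerate minimizers on $\mathbb S^{n-1}$, then some cubic form on $\mathbb R^{n+1}$ has at least $N$ nondegenerate minimizers on $\mathbb S^n$ that are attracting and have pairwise distinct negative values.*

*Proof.* As in [10], we perturb a form with axial symmetry. Let $\hat p(x_0,\mathbf x):=x_0^3\,p(\mathbf x/x_0)$ and

$$f_\eta(x_0,\mathbf x):=-x_0^3-3x_0\|\mathbf x\|^2+\eta\,\hat p(x_0,\mathbf x).$$

On $\mathbb S^n$ we have

$$f_0=2x_0^3-3x_0=-\sqrt2+e^2,\qquad e:=(x_0-2^{-1/2})\,(2x_0+2\sqrt2)^{1/2}.$$

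Near the latitude $x_0=2^{-1/2}$, use the coordinates $(\boldsymbol\omega,e)$ with $\boldsymbol\omega:=\mathbf x/\|\mathbf x\|\in\mathbb S^{n-1}$. Then $\eta^{-1}(f_\eta+\sqrt2)=\eta^{-1}e^2+\hat p$, and $\hat p=2^{-3/2}p(\boldsymbol\omega)$ when $e=0$. Lemma 2.1 with $s=1$ gives, for small $\eta>0$, distinct nondegenerate minimizers $\mathbf y_1,\dots,\mathbf y_N$ of $f_\eta$. As $\eta\to0$ they tend to points $2^{-1/2}(1,\boldsymbol\omega_i)$, and their values tend to $-\sqrt2$.

Dividing the inequality in (2.1) by $3f_\eta(\mathbf y_i)<0$ gives $\mathbf J(\mathbf y_i)\prec\mathbf I$ on $\mathbf y_i^\perp$. Moreover, as $\eta\to0$,

$$\mathbf J(\mathbf y_i)\to\begin{pmatrix}1&\boldsymbol\omega_i^T\\ \boldsymbol\omega_i&\mathbf I\end{pmatrix}\succeq0.$$

So all the $\mathbf y_i$ are attracting for small $\eta$. Fix such an $\eta$.

Finally, choose $\mathbf a$ such that the numbers $\mathbf a\cdot\mathbf y_i$ are distinct, and add $\tau(\mathbf a\cdot\mathbf y)^3$ to $f_\eta$. For small $\tau$ the minimizers move smoothly and keep the above properties. The $i$-th critical value has derivative $(\mathbf a\cdot\mathbf y_i)^3$ at $\tau=0$. Hence these values are pairwise distinct for small $\tau>0$. □

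### 2.3. A planar Chebyshev map

Define $\Psi:\mathbb C\to\mathbb C$ by

$$\Psi(\zeta):=\zeta^2-2\bar\zeta,$$

and let $\Psi^k$ be its $k$-th iterate. This is the classical Chebyshev map of the root system $A_2$; see Hoffman and Withers [8]. The following property is well known, and we include a proof for completeness.

**Lemma 2.4.** *The function $|\Psi^k|^2$ has at least $4^k$ nondegenerate minimizers on $\mathbb C$.*

*Proof.* Let $\mathscr D$ be the set of sums $\zeta=a+b+c$, where $a,b,c$ are distinct complex numbers of modulus one with $abc=1$. For such a sum, $ab+bc+ca=\bar\zeta$. Hence $\Psi(\zeta)=a^2+b^2+c^2$. Also, $\zeta$ determines $\{a,b,c\}$, which is the set of roots of $X^3-\zeta X^2+\bar\zeta X-1$.

Let $\zeta'=a'+b'+c'\in\mathscr D$. Exactly four triples $(a,b,c)$ satisfy $a^2=a'$, $b^2=b'$, $c^2=c'$ and $abc=1$. As $a',b',c'$ are distinct, these triples give four different three-element sets, and so four different preimages $\zeta\in\mathscr D$ of $\zeta'$. At each of them the real Jacobian determinant of $\Psi$ is

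$$|\partial_\zeta\Psi|^2-|\partial_{\bar\zeta}\Psi|^2=4(|\zeta|^2-1)=4(a+b)(b+c)(c+a),$$

which is nonzero because $a^2,b^2,c^2$ are distinct.

The cube roots of unity show that $0\in\mathscr D$. By induction, $\Psi^k$ has $4^k$ zeros at which its Jacobian matrix $\mathbf D$ is invertible. At these points the Hessian of $|\Psi^k|^2$ is $2\mathbf D^T\mathbf D\succ0$. □

Next, for $(\rho,u)\in\mathbb R\times\mathbb C$, define

$$\begin{aligned}A(\rho,u)&:=\rho^2+4\rho-4\operatorname{Re}u,\\ B(\rho,u)&:=u^2-6\rho u+12\rho^2-8\bar u,\\ C(\rho,u)&:=A(\rho,u)^2+\rho\,(|u|^2-\rho^3).\end{aligned}\tag{2.4}$$

**Lemma 2.5.** *The polynomials $A$ and $B$ are quadratic and $C$ is cubic. If $\rho=|\zeta|^2$ and $u=\zeta^3$, then*

$$A=|\Psi(\zeta)|^2,\qquad B=\Psi(\zeta)^3,\qquad C=A^2,\qquad|B|^2=A^3.\tag{2.5}$$

*Proof.* The only quartic term of $A^2$ is $\rho^4$, and it cancels in $C$. The first two identities follow from

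$$|\Psi(\zeta)|^2=|\zeta|^4-2\zeta^3-2\bar\zeta^3+4|\zeta|^2,\qquad\Psi(\zeta)^3=\zeta^6-6\zeta^4\bar\zeta+12\zeta^2\bar\zeta^2-8\bar\zeta^3.$$

The third holds because $|u|^2=\rho^3$, and the fourth follows from the first two. □

### 2.4. Main result

**Theorem 2.6.** *Let $k\ge2$.*

*(i) Some cubic polynomial in $3k+1$ variables has at least $4^k$ nondegenerate minimizers on $\mathbb S^{3k}$.*

*(ii) Some cubic form in $3k+2$ variables has at least $4^k$ nondegenerate minimizers on $\mathbb S^{3k+1}$ that are attracting and have pairwise distinct negative values.*

The construction and its proof are given in §5.1.

**Remark 2.7.** *The property in (ii) is open in the coefficients, so the form can be chosen rational. The construction uses weights of very different sizes, and we claim no lower bound on the depths of the minima or on the sizes of their basins of attraction.*

### 2.5. Consequences

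We first return to functions of a few linear forms.

**Corollary 2.8.** *Let $n\ge m\ge8$, let $\boldsymbol\ell\in\mathbb R^{m\times n}$ have rank $m$, and put $k:=\lfloor(m-2)/3\rfloor$. There is a cubic form $f$ for which each of the problems (1.1) and (1.2) has at least $4^k$ strict local minimizers with pairwise distinct negative values. Moreover,*

$$4^{\lfloor(m-2)/3\rfloor}\le\mu(m)\le2^{m-1}.\tag{2.6}$$

*Proof.* If a cubic form $g$ is regarded as a form in more variables, then at a critical point $\mathbf y$ the matrix in (2.1) acquires the diagonal block $-3g(\mathbf y)\mathbf I$. So nondegenerate minimizers with negative value remain nondegenerate minimizers. By Theorem 2.6(ii), some cubic form $g$ on $\mathbb R^m$ therefore has $4^k$ of them on $\mathbb S^{m-1}$, with distinct values. This gives the lower bound in (2.6).

Put $f(\mathbf X):=g(\mathbf L^{-1}\mathbf X)$. The matrix $\mathbf L^{-1}\boldsymbol\ell$ has orthonormal rows. So, after an orthogonal change of variables, the objective of (1.1) is $g$ regarded as a form in $n$ variables, and the same argument applies.

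The objective of (1.2) is $g$. If $\mathbf y\in\mathbb S^{m-1}$ and $g(\mathbf y)<0$, then $g(\tau\mathbf y)=\tau^3g(\mathbf y)>g(\mathbf y)$ for $0\le\tau<1$. Hence our minimizers are also strict local minimizers on $\mathscr E_m$.

The upper bound follows from known results. Let a cubic form have $N$ strict local minimizers on $\mathbb S^{m-1}$. Surround them by disjoint small closed balls, on whose boundaries the form exceeds its value at the center. Every nearby form then has a local minimizer inside each ball. By adding $(\mathbf a\cdot\mathbf y)\|\mathbf y\|^2$ with $\mathbf a$ small and generic, we obtain such a form that is a Morse function on the sphere. A cubic form with this property has at most $2(2^m-1)$ critical points; see [5] and [10, Lemma 1].

Let $c_i$ be the number of critical points of index $i$. Then $c_0\ge N$, connectedness gives $c_1\ge c_0-1$, and oddness gives $c_i=c_{m-1-i}$. Counting the indices $0,1,m-2,m-1$ yields $4N-2\le2(2^m-1)$. □

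Minimizing a cubic polynomial plus a multiple of $\|\mathbf x\|^4$ is the subproblem of third-order regularization methods. It can have equally many local minimizers.

**Corollary 2.9.** *For every $k\ge2$ there is a cubic polynomial $q$ such that $q(\mathbf x)+\|\mathbf x\|^4$ has at least $4^k$ nondegenerate minimizers on $\mathbb R^{3k+1}$.*

*Proof.* Let $p$ be as in Theorem 2.6(i). Apply Lemma 2.1 with $s=1$, $\xi=\mathbf x/\|\mathbf x\|$ and $e_1=\|\mathbf x\|^2-1$ to $p+t(\|\mathbf x\|^2-1)^2$. Then divide by $t$. □

## 3. The case of global minimizers

At most one of the $4^k$ minimizers in Theorem 2.6(ii) is global. Exponentially many global minimizers can be obtained from a cyclic symmetry, with the smaller base $\sqrt2$. The chain of couplings below is a cubic version of the "clockwork" potentials of particle physics [6, 9].

**Theorem 3.1.** *Let $k\ge2$. The real cubic form on $\mathbb C^k=\mathbb R^{2k}$ given by*

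$$f(\mathbf z):=-\operatorname{Re}\Big(z_1^2\bar z_2+\frac1{10}\sum_{j=2}^{k-1}z_j^2\bar z_{j+1}+\frac1{10}z_k^3\Big)\tag{3.1}$$

*has exactly $3\cdot2^{k-1}$ global minimizers on $\mathbb S^{2k-1}$, and all of them are nondegenerate.*

The proof is given in §5.2.

The best symmetric rank-one approximations of the tensor of a cubic form $f$ are the tensors $f(\mathbf y)\,\mathbf y^{\otimes3}$, where $\mathbf y$ is a global minimizer. For almost every symmetric tensor this approximation is unique [7]. Theorem 3.1 shows that there can also be exponentially many, all isolated.

## 4. Conclusion

For cubic forms, the bound $2^m$ of [11] can be halved, but it cannot be replaced by $O(c^m)$ with $c<4^{1/3}$. More precisely,

$$4^{1/3}\le\liminf_{m\to\infty}\mu(m)^{1/m}\le\limsup_{m\to\infty}\mu(m)^{1/m}\le2.$$

The exact growth rate remains open. Our construction loses one variable in three, because it stores a point of the plane on the surface $|u|^2=\rho^3$ in $\mathbb R^3$. One way to improve the lower bound would be to find identities like (2.5) on a variety whose codimension is a smaller fraction of the ambient dimension.

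## 5. Appendix

### 5.1. Proof of Theorem 2.6

*Proof.* **The variables.** We use

$$\zeta,\ v,\ u_0,\dots,u_{k-2}\in\mathbb C\qquad\text{and}\qquad\rho_0,\dots,\rho_{k-2}\in\mathbb R.$$

These are $4+3(k-1)=3k+1$ real variables. Let $\Pi\subset\mathbb R^{3k+1}$ be the cylinder $\rho_0=|\zeta|^2$, and write $A_j,B_j,C_j$ for the polynomials (2.4) evaluated at $(\rho_j,u_j)$.

Order the variables other than $\zeta$ and $\rho_0$ into $s:=2k-2$ blocks,

$$v,\ u_0,\ \rho_1,\ u_1,\ \dots,\ \rho_{k-2},\ u_{k-2},\tag{5.1}$$

and define the residuals

$$e_1:=v-\zeta^2,\qquad e_2:=u_0-\zeta v,$$

$$e_{2j+1}:=\rho_j-A_{j-1},\qquad e_{2j+2}:=u_j-B_{j-1},\qquad j\in[k-2].$$

On $\Pi$, each $e_i$ is the $i$-th block of (5.1) minus a polynomial in $\zeta$ and the earlier blocks. Therefore $(\zeta,e_1,\dots,e_s)$ is a global coordinate system on $\Pi$, in which the $i$-th block is a polynomial in $(\zeta,e_1,\dots,e_i)$.

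Put $\zeta_j:=\Psi^j(\zeta)$. By Lemma 2.5 and induction on $j$, the points of $\Pi$ with $\mathbf e=0$ satisfy

$$v=\zeta^2,\qquad\rho_j=|\zeta_j|^2,\qquad u_j=\zeta_j^3,\qquad0\le j\le k-2.\tag{5.2}$$

**The penalties.** With $j\in[k-2]$, define

$$\begin{aligned}\Phi_1&:=|v|^2-2\operatorname{Re}(\bar v\,\zeta^2)+\rho_0^2,\\ \Phi_2&:=|u_0|^2-2\operatorname{Re}(\bar u_0\,\zeta v)+\rho_0^3,\\ \Phi_{2j+1}&:=\rho_j^2-2\rho_jA_{j-1}+C_{j-1},\\ \Phi_{2j+2}&:=|u_j|^2-2\operatorname{Re}(\bar u_jB_{j-1})+\rho_j^3.\end{aligned}$$

By Lemma 2.5 these are real cubic polynomials on $\mathbb R^{3k+1}$. Completing the squares gives $\Phi_i=|e_i|^2+R_i$, where

$$R_1=\rho_0^2-|\zeta|^4,\qquad R_2=\rho_0^3-|\zeta v|^2,$$

$$R_{2j+1}=C_{j-1}-A_{j-1}^2,\qquad R_{2j+2}=\rho_j^3-|B_{j-1}|^2.$$

Each $R_i$ involves only $\zeta$, $\rho_0$ and blocks that come before the $i$-th one. For $R_{2j+2}$ this uses the fact that $\rho_j$ precedes $u_j$ in (5.1). Hence, on $\Pi$, the function $R_i$ depends only on $(\zeta,e_1,\dots,e_{i-1})$. By (5.2) and (2.5), it vanishes when $\mathbf e=0$.

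**The objective.** Define one more cubic polynomial,

$$\Phi_{s+1}:=C_{k-2}+4A_{k-2}-4\operatorname{Re}B_{k-2}.$$

On $\Pi$, when $\mathbf e=0$, equations (5.2) and (2.5) give

$$\Phi_{s+1}=|\zeta_{k-1}|^4+4|\zeta_{k-1}|^2-4\operatorname{Re}\zeta_{k-1}^3=A\big(|\zeta_{k-1}|^2,\zeta_{k-1}^3\big)=|\Psi^k(\zeta)|^2.$$

So $R_{s+1}:=\Phi_{s+1}-|\Psi^k(\zeta)|^2$ also vanishes when $\mathbf e=0$.

All hypotheses of Lemma 2.1 now hold, with $M=\mathbb C$ and $G=|\Psi^k|^2$. By Lemma 2.4, for large $t$ the polynomial

$$P_t:=\Phi_{s+1}+\sum_{i=1}^st^{3^{s-i}}\,\Phi_i$$

has at least $4^k$ nondegenerate minimizers on $\Pi$. It is cubic in the original $3k+1$ variables, since the coordinates $(\zeta,\mathbf e)$ served only to analyse it. Lemma 2.2 now gives (i), and Lemma 2.3 then gives (ii). □

### 5.2. Proof of Theorem 3.1

*Proof.* For $\mathbf r\in\mathbb R^k$ put

$$T(\mathbf r):=\sum_{j=2}^{k-1}r_j^2r_{j+1}+r_k^3,\qquad g(\mathbf r):=r_1^2r_2+\tfrac1{10}T(\mathbf r),$$

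and let $g^*$ be the maximum of $g$ on $\mathbb S^{k-1}$. Evaluating $g$ at $(\sqrt{2/3},\sqrt{1/3},0,\dots,0)$ gives $g^*\ge2/(3\sqrt3)>1/3$.

**The moduli.** Since $g$ has nonnegative coefficients, it has a global maximizer $\mathbf r^*\ge0$ on the sphere. We show that there is only one such maximizer, that it is positive, and that it is nondegenerate.

On the sphere $|T|\le1$, so $g\le1/10$ where $r_1=0$. Hence $r_1^*>0$. The vector $\mathbf a:=\mathbf r^*/(3g^*)$ lies in $[0,1]^k$ and satisfies $\nabla g(\mathbf a)=\mathbf a$. As $a_1>0$, this system reads

$$a_2=\tfrac12,\qquad a_1^2=\tfrac12-\tfrac1{10}\partial_2T(\mathbf a),\qquad a_j=\tfrac1{10}\partial_jT(\mathbf a)\quad(3\le j\le k).\tag{5.3}$$

The polynomial $T$ does not involve the first coordinate. On $[0,1]^k$, the absolute values of the entries in each row of $\nabla^2T$ sum to at most $8$. So any two solutions $\mathbf a,\mathbf a'\in[0,1]^k$ of (5.3) satisfy

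$$\max_{j\ge2}|a_j-a_j'|\le\tfrac8{10}\max_{j\ge2}|a_j-a_j'|.$$

They therefore agree for $j\ge2$, and then also for $j=1$. Thus $\mathbf r^*$ is unique. Moreover $a_j\ge a_{j-1}^2/10$ for $j\ge3$, so all coordinates of $\mathbf r^*$ are positive.

Now suppose that $\nabla^2g(\mathbf a)\,\mathbf b=\mathbf b$. The first row reads $2a_2b_1+2a_1b_2=b_1$, which gives $b_2=0$. The rows $j\ge3$ then give $\max_{j\ge2}|b_j|\le\frac8{10}\max_{j\ge2}|b_j|$, so $b_j=0$ for all $j\ge2$. The second row gives $2a_1b_1=0$, so $\mathbf b=0$. Hence

$$\nabla^2g(\mathbf r^*)-3g^*\mathbf I=3g^*\big(\nabla^2g(\mathbf a)-\mathbf I\big)$$

is nonsingular. It preserves $(\mathbf r^*)^\perp$ and is negative semidefinite there, so it is negative definite there. That is, $\mathbf r^*$ is a nondegenerate minimizer of $-g$ on $\mathbb S^{k-1}$.

**The phases.** Write $z_j=r_j\exp(\mathrm i\theta_j)$ with $r_j\ge0$. Put $\varphi_j:=2\theta_j-\theta_{j+1}$ for $j<k$, and $\varphi_k:=3\theta_k$. Then

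$$f=-g(\mathbf r)+r_1^2r_2(1-\cos\varphi_1)+\frac1{10}\sum_{j=2}^{k-1}r_j^2r_{j+1}(1-\cos\varphi_j)+\frac1{10}r_k^3(1-\cos\varphi_k).\tag{5.4}$$

So $f\ge-g^*$ on the sphere, with equality exactly when $\mathbf r=\mathbf r^*$ and all $\varphi_j$ vanish modulo $2\pi$. The latter condition means that

$$\theta_j\equiv2^{j-1}\theta_1\quad(j\in[k])\qquad\text{and}\qquad3\cdot2^{k-1}\theta_1\equiv0\pmod{2\pi}.$$

This system has exactly $3\cdot2^{k-1}$ solutions.

Near each of these points, $(\mathbf r,\boldsymbol\varphi)\in\mathbb S^{k-1}\times\mathbb R^k$ parametrizes $\mathbb S^{2k-1}$ diffeomorphically, because $\mathbf r^*>0$. By (5.4) the Hessian of $f$ is block diagonal in these coordinates. The $\mathbf r$-block is the Hessian of $-g$ on $\mathbb S^{k-1}$ at $\mathbf r^*$, which is positive definite. The $\boldsymbol\varphi$-block is diagonal with positive entries. □
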